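# Optimal Kernels for Online Change-Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest delay that a kernel Cumulative Sum (CUSUM) procedure can achieve when its kernel is chosen before any post-change data are seen. For any pre-change distribution and any compact class of changes, the optimal worst-case Expected Detection Delay (EDD) at Average Run Length (ARL) $\gamma$ is $(\log\gamma)/W$ to first order. The number $W$ is given by a symmetric form of Wyner's common information between two post-change observations. It replaces the Kullback–Leibler divergence of Lorden's bound. We use this formula to find how the delay depends on dimension and structure. For small smooth changes, $W$ is determined by the best constants in a Nash-type inequality, and it has a dimension-free lower bound under a logarithmic Sobolev inequality. For Gaussian data in dimension $d$, every Maximum Mean Discrepancy (MMD) kernel loses a factor $d^{\ell-1}$ on a smoothness class that contains $\ell$-way interactions, and the median heuristic attains this order. An explicit difference of two MMD kernels loses only a constant factor.

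## 1. Introduction

An online change-point procedure must raise an alarm soon after the law of a data stream changes from $p$ to $q$, while keeping its ARL above a given level $\gamma$. Lorden (1971) showed that the smallest possible EDD is asymptotic to $\log\gamma/\mathrm{KL}(q\|p)$, and that the CUSUM procedure of Page (1954) attains it.

When $q$ is unknown, kernel statistics often replace the likelihood ratio. The online kernel CUSUM of Wei and Xie (2022) averages a kernel over all pairs in a recent block of data and maximizes over the block size. Its EDD has order $\log\gamma/\mathrm{MMD}^2(p,q)$. This does not tell us how good the procedure can be, since the hidden constant also depends on the kernel. Wei and Xie leave two questions open. How should the kernel be designed without samples from $q$? How does performance depend on the dimension and structure of the data?

In this paper we answer both questions to first order in $\log\gamma$, in the limit of abundant reference data. Theorem 1 gives the exact optimal delay over any convex cone of kernels. The idea is that the mean of a kernel statistic depends only on the joint law of two observations. If a mixture of laws close to $p$ reproduces the pair law of a random change, a kernel that reacts quickly to the change must also react to some of those laws. It then raises false alarms. We prove that this is the only obstruction.

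We then evaluate the formula in Theorems 2 and 3 and Proposition 1, as summarized in Table 1. For smooth changes in Gaussian data, the curse of dimensionality comes from positive definiteness and disappears when that requirement is dropped. The cost of fine spatial resolution cannot be removed by any kernel.

**Table 1.** Order of $\log\gamma/\mathrm{EDD}$ for the best procedure of each type. A link is a monotone transformation of the block statistic (Section 3).

| Procedure type | Smooth changes of $\mathcal N(0,I_d)$ | Changes on $m$ cells, $m\to\infty$ |
|---|---|---|
| Lorden's bound | $\varepsilon^2$ | $\varepsilon^2$ |
| MMD kernel | $\varepsilon^2d^{1-\ell}$ | $\varepsilon^2\log m/m$ |
| MMD kernel with link | $\varepsilon^2\wedge\varepsilon d^{1-\ell/2}$ | $\varepsilon\log m/\sqrt m$ |
| Any kernel | $\varepsilon^2$ | $\varepsilon^2\log m/m$ |
| Any kernel with link | $\varepsilon^2$ | $\varepsilon\log m/\sqrt m$ |

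### 1.1. Literature

*Kernel change-point detection.* Li et al. (2019), Flynn and Yoo (2019) and Wei and Xie (2022) analyze a given kernel. Kalinke and Gavioli-Akilagun (2025) prove minimax optimality up to logarithms, with the size of a change measured in the MMD of that same kernel. Such results do not compare kernels. Cooper and Meyn (2024) optimize the score of an additive CUSUM. Procedures outside the kernel class can attain Lorden's bound in nonparametric problems (Liang and Veeravalli, 2023; Ram and Ramdas, 2026).

*Kernel choice and dimension.* Gretton et al. (2012) select a kernel using samples from $q$, and Chang et al. (2019) use surrogate samples. Minimax testing theory (Ermakov, 1990; Hagrass and Sriperumbudur, 2026) and the error exponents of Zhu et al. (2019) concern a fixed test level. In our problem the level of each block test is exponentially small in the delay, as in Bahadur's theory (Nikitin, 1995). The effect of dimension on particular kernel families was studied by Ramdas et al. (2015), Cheng and Xie (2021) and Yan and Zhang (2023). Our lower bounds are not tied to a kernel family.

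## 2. Methodology

### 2.1. Preliminaries

The observations $Y_1,Y_2,\dots$ are independent and take values in a Polish space. They have law $p$ up to an unknown time $\kappa\ge0$ and law $q\in\mathcal Q$ afterwards. We treat $p$ as known. The ARL of a stopping time $T$ is $\mathbb E_\infty T$, and its EDD is
$$D_q(T)=\sup_{\kappa\ge0}\operatorname{ess\,sup}\mathbb E_\kappa[(T-\kappa)^+\mid Y_1,\dots,Y_\kappa].$$

For a law $r$, write $rf=\int f\,dr$ and $\mathrm{KL}(r)=\mathrm{KL}(r\|p)$. If $r\ll p$, put $u_r=dr/dp-1$ and $\chi^2(r)=\|u_r\|^2$. Norms and inner products of functions are those of $L^2(p)$ unless indicated.

### 2.2. Lorden's Bound

If $0<\mathrm{KL}(q)<\infty$ and $\mathbb E_\infty T_\gamma\ge\gamma$, then (Lorden, 1971)
$$\liminf_{\gamma\to\infty}D_q(T_\gamma)/\log\gamma\ge1/\mathrm{KL}(q).\tag{1}$$

### 2.3. Kernel Statistics

A *kernel* is a bounded, measurable, symmetric function $h(x,y)$, not necessarily positive definite. We let $K>0$ denote a bound on $|h|$, and define
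$$F_h(r)=\iint h\,dr\,dr,\qquad U_B(t)=\binom B2^{-1}\sum_{t-B<i<j\le t}h(Y_i,Y_j).$$
For a positive semidefinite kernel $k$, its centered version is
$$\bar k(x,y)=\iint k\,d(\delta_x-p)\,d(\delta_y-p),$$
and $F_{\bar k}(r)=\mathrm{MMD}_k^2(p,r)$.

As the number of reference blocks grows, the block statistic of Wei and Xie converges to a constant multiple of $\sqrt{B(B-1)}\,U_B(t)$ with $h=\bar k$. We use the factor $B$ instead, which changes the statistic by at most $K$.

## 3. Proposed Detection Procedure

Given a kernel $h$, a continuous nondecreasing *link* $\varphi:\mathbb R\to\mathbb R$, a threshold $b>0$ and a window length $w$, define
$$T=\inf\Big\{t\ge2:\max_{2\le B\le t\wedge w}B\,\varphi(U_B(t))\ge b\Big\}.\tag{2}$$
We take $w=\infty$ unless stated otherwise. The identity link with $h=\bar k$ gives the online kernel CUSUM. Other links change how the threshold for $U_B(t)$ depends on $B$. A fixed-window scan is the limiting case of a step function.

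### 3.1. A Difference of Two MMD Kernels

For $p=\mathcal N(0,I_d)$ we propose the following kernel. Let $H_\alpha$, $\alpha\in\mathbb N_0^d$, be the orthonormal Hermite polynomials, and let $\omega(x)=\exp\{(d-|x|^2)/(2d)\}$. For an integer $\ell\ge1$, set
$$k_j(x,y)=\omega(x)^j\omega(y)^j\sum_{|\alpha|\le j\ell}H_\alpha(x)H_\alpha(y),\qquad j=1,2,$$
$$h=c_1(\bar k_1-\delta\bar k_2)-\eta.\tag{3}$$
The positive constants are specified in Appendix E.

The first term detects the change. The second suppresses the highly concentrated empirical distributions that would otherwise cause false alarms. Each sum over $\alpha$ can be computed by multiplying $d$ univariate polynomials truncated at degree $2\ell$, so one kernel evaluation costs $O(d\ell^2)$ operations.

## 4. Theoretical Properties

### 4.1. Assumptions

**(A1)** $\mathcal Q$ is weakly compact and contains a law with finite $\mathrm{KL}$.

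**(A2)** $\mathcal K$ is a convex cone of continuous kernels that contains all real constants.

The main examples are the cone of all continuous kernels and the *MMD cone*. The latter consists of the kernels $\bar k-c$, with $k$ bounded, continuous and positive semidefinite, and $c\in\mathbb R$. Nonnegative combinations of a given dictionary of continuous kernels, plus constants, also satisfy (A2).

### 4.2. Average Run Length

Define $\Lambda(h)=\sup_r\{F_h(r)-\mathrm{KL}(r)\}$.

**Lemma 1 (ARL bound).** *For every kernel $h$ and every $B\ge2$,*
$$B\Lambda(h)\le\log\mathbb E_\infty e^{BU_B}\le K+(B-1)\Lambda(h)+\sqrt{8K^3(B-1)}.\tag{4}$$
*With the identity link, $\mathbb E_\infty T\ge\gamma$ in either of the following cases:*

*(a) $\Lambda(h)\le0$ and $b\ge\log(2w\gamma)+K+\sqrt{8K^3w}$;*

*(b) $\Lambda(h)\le-\eta<0$ and $b\ge\log(4\gamma/\eta)+K+4K^3/\eta$, for any $w\le\infty$.*

The proof is in Appendix A. By (4), $\Lambda(h)$ can be estimated consistently, uniformly in $p$, from averages of $e^{BU_B}$ over reference blocks of slowly growing size. A given kernel can therefore be calibrated from pre-change samples.

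### 4.3. Expected Detection Delay

**Lemma 2 (EDD).** *Fix $h$ and $\varphi$.*

*(a) If $x>0$ and an integer $n\in[2,w]$ satisfy $n\varphi(F_h(q)-x)\ge b$, then $D_q(T)\le n/(1-e^{-nx^2/(6K^2)})$.*

*(b) If $w=\infty$, then $b/D_q(T)\to\varphi(F_h(q))^+$ as $b\to\infty$, uniformly in $q$.*

The proof is in Appendix B.

### 4.4. Optimal Kernel

We set $b=\log\gamma$, since a constant factor can be absorbed into $h$ or $\varphi$. Call $(h,\varphi)$ *valid* if $\mathbb E_\infty T\ge\gamma$ for all large $\gamma$. By Lemma 2, its worst-case delay constant is
$$\Delta(h,\varphi):=\lim_{\gamma\to\infty}\sup_{q\in\mathcal Q}\frac{D_q(T)}{\log\gamma}=\frac1{\varphi(\inf_{\mathcal Q}F_h)^+},$$
with $1/0=\infty$.

Let $\pi$ be a probability measure on $\mathcal Q$, and let $\nu$ be a probability measure on the set of all laws. We say that $\nu$ *covers* $\pi$ if
$$\int F_h\,d\nu\ge\int F_h\,d\pi\qquad\text{for all }h\in\mathcal K.$$
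Taking infima over all such pairs $(\pi,\nu)$, define
$$W_{\mathcal K}=\inf\int\mathrm{KL}(r)\,d\nu(r),\qquad\overline W_{\mathcal K}=\inf\ \operatorname*{ess\,sup}_{r\sim\nu}\mathrm{KL}(r).$$
The choice $\nu=\pi=\delta_q$ shows that $W_{\mathcal K}\le\overline W_{\mathcal K}\le\inf_{\mathcal Q}\mathrm{KL}$.

For the cone of all continuous kernels we drop the subscript. Covering then means equality of pair laws:
$$\int r\otimes r\,d\nu(r)=\int q\otimes q\,d\pi(q)=:P_\pi.\tag{5}$$

**Theorem 1 (Optimal delay of kernel procedures).** *Under (A1) and (A2),*
$$\inf_{\substack{h\in\mathcal K\\(h,\mathrm{id})\text{ valid}}}\Delta(h,\mathrm{id})=\frac1{W_{\mathcal K}},\qquad\inf_{\substack{h\in\mathcal K,\ \varphi\\(h,\varphi)\text{ valid}}}\Delta(h,\varphi)=\frac1{\overline W_{\mathcal K}}.$$
*Both values, when finite, can be approached with windows $w=O(\log\gamma)$. The lower bounds $1/W$ and $1/\overline W$ also hold for discontinuous kernels.*

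The proof is in Appendix C.

**Remark 1 (Common information).** Let $(Y,Y')\sim P_\pi$. Let $C(P_\pi)$ be the infimum of the mutual information $I(Y,Y';V)$ over variables $V$ given which $Y,Y'$ are i.i.d. This is the common information of Wyner (1975), with the added requirement that the two conditional laws agree. Under (5), the chain rule with $V=r$ gives
$$2\int\mathrm{KL}\,d\nu=\mathrm{KL}(P_\pi\|p\otimes p)+I(Y,Y';V).$$
Hence
$$W=\tfrac12\inf_\pi\big\{\mathrm{KL}(P_\pi\|p\otimes p)+C(P_\pi)\big\}.$$

Compare a linear-time CUSUM, whose increments $g$ use disjoint pairs and satisfy $\mathbb E_\infty e^g\le1$. By the Donsker–Varadhan inequality, its worst-case drift per observation is at most $\frac12\inf_\pi\mathrm{KL}(P_\pi\|p\otimes p)$. Using all pairs adds the common information term.

**Remark 2 (Other algorithms).** Suppose any family of stopping times has ARL at least $\gamma$ and guarantees EDD at most $(1+o(1))\log\gamma/\varphi(F_h(r))^+$ for every $r$. The proof applies unchanged to this guarantee. Theorem 1 therefore limits every bound of the form $C\log\gamma/\mathrm{MMD}^2$, whatever algorithm achieves it.

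**Remark 3 (Kernels that vary with $\gamma$).** For the identity link, the lower bound $1/W_{\mathcal K}$ remains true for kernels $h_\gamma\in\mathcal K$ with $\sup|h_\gamma|^2=o(\log\gamma/\log\log\gamma)$. Within this bound, the bandwidth may shrink at any rate. This is also proved in Appendix C.

## 5. Dependence on Dimension and Structure

### 5.1. Smooth Changes

Let $\mathcal E$ be a Dirichlet form on $L^2(p)$, such as $\mathcal E(u)=\int|\nabla u|^2dp$, extended by $+\infty$ outside its domain. Assume that it has discrete spectrum $0=\mu_0<\mu_1\le\cdots$, with orthonormal eigenfunctions $e_0=1,e_1,\dots$. For $\lambda>\mu_1$, consider the classical Sobolev class
$$\mathcal Q(\lambda,\varepsilon)=\{q:\chi^2(q)\ge\varepsilon^2,\ \mathcal E(u_q)\le\lambda\varepsilon^2\}.$$
It is compact in $L^2(p)$. We take $\varepsilon$ small enough that it is nonempty. Shrinking a member towards $p$ and using $\mathrm{KL}\le\chi^2$ gives $\inf_{\mathcal Q}\mathrm{KL}\le\varepsilon^2$.

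Let $\rho(\lambda)$ be the supremum of $a_0-a_1\lambda$ over all $a_0,a_1\ge0$ such that
$$a_0\chi^2(r)\le a_1\mathcal E(u_r)+\mathrm{KL}(r)\quad\text{whenever }\mathcal E(u_r)<\infty.\tag{6}$$
This is an entropic variant of the Nash and super-Poincaré inequalities (Wang, 2000).

**Theorem 2 (Smooth changes).** *For $\mathcal Q=\mathcal Q(\lambda,\varepsilon)$, we have $W\ge\rho(\lambda)\varepsilon^2$ and*
$$\lim_{\varepsilon\to0}W/\varepsilon^2=\rho(\lambda).$$
*If $p$ satisfies the logarithmic Sobolev inequality $\int u^2\log(u^2/\|u\|^2)\,dp\le2c\,\mathcal E(u)$, then $\rho(\lambda)\ge\frac12e^{-2c\lambda}$.*

The proof is in Appendix D. Under the last condition, the optimal kernel delay is within a factor $2e^{2c\lambda}$ of Lorden's bound in every dimension. This covers strongly log-concave distributions, for example.

**Remark 4 (Shape of the optimal kernel).** The functional $a_0\chi^2-a_1\mathcal E$ corresponds formally to the kernel $\sum_{j\ge1}(a_0-a_1\mu_j)e_j(x)e_j(y)$. The optimal weights for fixed-level testing have the form $(a_0-a_1\mu_j)^+$ (Ermakov, 1990). For change detection the negative weights are kept. The next result shows that they are necessary.

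### 5.2. The Cost of Positive Definiteness

**Theorem 3 (Ambient dimension).** *Let $p=\mathcal N(0,I_d)$, $\mathcal E(u)=\int|\nabla u|^2dp$ and $\mathcal Q=\mathcal Q(\lambda,\varepsilon)$, where $\ell<\lambda<\ell+1$ for an integer $\ell\ge1$. The following hold for $d\ge d_0$ and $0<\varepsilon\le\varepsilon_0$. All constants, including those in $\asymp$, depend only on $\lambda$.*

*(i) $W_{\rm MMD}\asymp\varepsilon^2d^{1-\ell}$. This order is attained by $h=\frac d2\bar k$, where $k(x,y)=e^{-|x-y|^2/(2d)}$.*

*(ii) $\overline W_{\rm MMD}\asymp\varepsilon^2\wedge\varepsilon d^{1-\ell/2}$.*

*(iii) $W\asymp\varepsilon^2$. Moreover, for every $\gamma\ge1$, the kernel (3) with the identity link and the threshold of Lemma 1(b) satisfies*
$$\mathbb E_\infty T\ge\gamma,\qquad\sup_{q\in\mathcal Q}D_q(T)\le C\Big(\frac{\log\gamma}{\varepsilon^2}+\frac{d^{6\ell}}{\varepsilon^4}\Big).$$

The proof is in Appendix E. The median squared distance between pre-change observations is asymptotic to $2d$, so the kernel in (i) is the one recommended by Wei and Xie. No other MMD kernel, including a learned deep kernel, improves its order. A link helps, but still leaves a polynomial loss when $\ell\ge3$. Subtracting a second MMD statistic removes the dimension from the coefficient of $\log\gamma$.

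### 5.3. The Cost of Resolution

Partition the space into $m$ cells of equal $p$-probability, where $m\ge4$ is even. Fix $0<\varepsilon\le1$. Let $\mathcal Q$ consist of all laws whose density with respect to $p$ is $1+\varepsilon$ on half of the cells and $1-\varepsilon$ on the others. Each has $\mathrm{KL}(q)\in[\varepsilon^2/2,\varepsilon^2]$. Write $\mathrm{kl}$ for the binary divergence.

**Proposition 1 (Resolution).** *For this class,*
$$W=\varepsilon^2\,\frac{(m-1)\log(m-1)}{m(m-2)},\qquad\overline W=\mathrm{kl}\Big(\frac{1+\varepsilon\sqrt{m-1}}m\,\Big\|\,\frac1m\Big).$$
*The MMD kernel that indicates a shared cell is optimal in both cases.*

The proof is in Appendix F. On a compact manifold of dimension $d_*$, regular cells of diameter $\tau$ number $m\asymp\tau^{-d_*}$. The ambient dimension then plays no role, but the intrinsic dimension enters the first-order delay of every kernel.

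## 6. Conclusion and Discussions

Common information determines the best first-order delay of a kernel CUSUM. The formula quantifies the gain of full pair averages over linear-time statistics. In the Gaussian model, it shows that the median heuristic is order-optimal among MMD kernels and that indefinite kernels can do polynomially better.

The lower bounds concern a single kernel as $\gamma\to\infty$ with the dimension fixed. They do not cover maxima over many kernels, which can attain Lorden's bound, or kernels that grow faster than Remark 3 allows. We have not optimized the additive term in Theorem 3(iii). The number of reference samples needed to learn a nearly optimal kernel remains open.

# Appendix

## A. Proof of Lemma 1

The lower bound in (4) is the Donsker–Varadhan inequality applied to $r^{\otimes B}$. For the upper bound we adapt correlation rounding (Raghavendra and Tan, 2012; Jain et al., 2018).

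Let $\mu$ have density proportional to $e^{(B-1)U_B}$ with respect to $p^{\otimes B}$. It is exchangeable, and
$$\log\mathbb E_\infty e^{(B-1)U_B}=(B-1)\mathbb E_\mu h(Y_1,Y_2)-\mathrm{KL}(\mu\|p^{\otimes B}).$$
Let $r_t$ be the conditional law of $Y_{t+1}$ given $Y_1,\dots,Y_t$ under $\mu$, and put $I_t=\mathbb E_\mu\mathrm{KL}(r_t)$. The chain rule gives $\mathrm{KL}(\mu\|p^{\otimes B})=\sum_{t=0}^{B-1}I_t$.

Fix $t\le B-2$. Given $Y_1,\dots,Y_t$, both $Y_{t+1}$ and $Y_{t+2}$ have law $r_t$, and their conditional mutual information is $I_{t+1}-I_t$. By Pinsker's and Jensen's inequalities,
$$\mathbb E_\mu h(Y_1,Y_2)\le\mathbb E_\mu F_h(r_t)+K\sqrt{2(I_{t+1}-I_t)}\le\Lambda(h)+I_t+K\sqrt{2(I_{t+1}-I_t)}.$$
Sum over $t=0,\dots,B-2$ and apply Cauchy–Schwarz:
$$\log\mathbb E_\infty e^{(B-1)U_B}\le(B-1)\Lambda(h)+K\sqrt{2(B-1)I_{B-1}}.$$
The density of $r_{B-1}$ is proportional to $\exp\{\frac2B\sum_{j<B}h(\cdot,Y_j)\}$, so it is at most $e^{4K}$. Thus $I_{B-1}\le4K$. Since $U_B\le K$, (4) follows.

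Suppose that at each time the alarm condition holds with probability at most $\beta$. Then
$$\mathbb E_\infty T\ge\sum_{n\ge0}(1-n\beta)^+\ge1/(2\beta).\tag{7}$$
By Markov's inequality we may take $\beta=e^{-b}\sum_{B=2}^w\mathbb E_\infty e^{BU_B}$, which proves (a). For (b), also use $\sqrt{8K^3n}\le\eta n/2+4K^3/\eta$ and $\sum_{n\ge1}e^{-\eta n/2}\le2/\eta$. ∎

## B. Proof of Lemma 2

For a block with law $q^{\otimes B}$, Hoeffding's (1963) inequality for U-statistics and $\lfloor B/2\rfloor\ge B/3$ give, for either sign,
$$\mathbb P\{\pm(U_B-F_h(q))\ge x\}\le e^{-Bx^2/(6K^2)}.\tag{8}$$

(a) Split the post-change data into disjoint blocks of length $n$. They are independent of each other and of the past. Each meets the alarm condition with probability at least $1-e^{-nx^2/(6K^2)}$.

(b) Fix $x\in(0,1)$. Part (a), with the smallest admissible $n$, gives
$$b/D_q(T)\ge(1-o(1))\varphi(F_h(q)-x)^+$$
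uniformly in $q$.

For the reverse bound, take $\kappa=0$, $a=\varphi(F_h(q)+x)^++x$ and $n=\lfloor b/a\rfloor$. An alarm by time $n$ requires a block with $B\ge b/(\varphi(K)\vee1)$ and $U_B>F_h(q)+x$. There are at most $(b/x)^2$ blocks, so by (8) this has probability $o(1)$ uniformly in $q$. Hence $b/D_q(T)\le(1+o(1))a$. Let $x\to0$ and use the uniform continuity of $\varphi$ on $[-K-1,K+1]$. ∎

## C. Proof of Theorem 1

*Step 1: Lower bounds.* Let $(h,\varphi)$ be valid. Lemma 2 and (1) imply
$$\varphi(F_h(r))\le\mathrm{KL}(r)\quad\text{for every law }r.$$
For $r=p$, use $D_p(T)\ge\mathbb E_\infty T\ge\gamma$ in place of (1).

Put $a=\inf_{\mathcal Q}F_h$. If $\nu$ covers $\pi$, then
$$a\le\int F_h\,d\pi\le\int F_h\,d\nu.\tag{9}$$
For the identity link this gives $a\le\int\mathrm{KL}\,d\nu$. For a general link it gives $\nu\{F_h\ge a\}>0$, so $\varphi(a)\le\operatorname{ess\,sup}_\nu\mathrm{KL}$. These are the two lower bounds. Under (5), inequality (9) holds for measurable kernels too.

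*Step 2: Separation.* Consider either of two cases:

- $0<J<W_{\mathcal K}$ and $\mathcal V=\{\nu:\int\mathrm{KL}\,d\nu\le J\}$;
- $0<J<\overline W_{\mathcal K}$ and $\mathcal V=\{\nu:\mathrm{KL}\le J\ \nu\text{-a.s.}\}$.

The function $\mathrm{KL}$ is lower semicontinuous with weakly compact sublevel sets. Thus $\mathcal V$ is closed, and it is tight by Markov's inequality. The set $\mathcal A$ of pairs $(\pi,\nu)$ with $\nu\in\mathcal V$ is therefore compact and convex.

For $h\in\mathcal K$, the function $G_h(\pi,\nu)=\int F_h\,d\pi-\int F_h\,d\nu$ is continuous and affine. No pair in $\mathcal A$ is a covering pair, so every point of $\mathcal A$ lies in some open set $\{G_h>0\}$. By compactness, finitely many kernels $h_1,\dots,h_n$ suffice.

The image of $\mathcal A$ under $(G_{h_i})_{i\le n}$ is compact, convex and disjoint from $(-\infty,0]^n$. A separating hyperplane yields a nonnegative combination $h\in\mathcal K$ of the $h_i$ such that
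$$\min_{\mathcal Q}F_h>\max_{\nu\in\mathcal V}\int F_h\,d\nu.\tag{10}$$

*Step 3: Identity link.* In the first case, let
$$G(z)=\sup\Big\{\int F_h\,d\nu:\int\mathrm{KL}\,d\nu\le z\Big\}.$$
This function is bounded, concave and nondecreasing on $[0,\infty)$, so it has a supergradient $s\ge0$ at $J$. By (10), choose $\eta>0$ with $G(J)+\eta J<\min_{\mathcal Q}F_h$. Whenever $\mathrm{KL}(r)<\infty$,
$$F_h(r)\le G(J)+s(\mathrm{KL}(r)-J)\le G(J)+\eta J+(s+\eta)(\mathrm{KL}(r)-J).$$
Hence
$$h'=J+\frac{h-G(J)-\eta J}{s+\eta}\in\mathcal K$$
satisfies $\Lambda(h')\le0$ and $\min_{\mathcal Q}F_{h'}>J$.

For small $x>0$, the kernel $(1-x)(h'-x)$ at threshold $\log\gamma$ gives the same procedure as $h'-x$ at threshold $\log\gamma/(1-x)$. It is valid by Lemma 1(b), and its delay constant is at most $1/\{(1-x)(J-x)\}$. Let $x\downarrow0$ and $J\uparrow W_{\mathcal K}$.

*Step 4: General link.* In the second case, (10) lets us choose
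$$\max_{\mathrm{KL}(r)\le J}F_h(r)<a'<a''<a:=\min_{\mathcal Q}F_h.$$
Fix $J'\in(0,J)$. Let $\varphi$ equal $0$ below $a''$ and $J'$ above $a$, and be linear in between.

The statistic $U_B$ is within $2K/B$ of $F_h$ evaluated at the empirical law of the block. The set $\{F_h\ge a'\}$ is closed, and $\mathrm{KL}>J$ on it. Sanov's theorem gives $\mathbb P_\infty(U_B>a'')\le e^{-BJ+o(B)}$.

An alarm requires a block with $B\ge\log\gamma/J'$ and $U_B>a''$. At each time, this has probability at most $\gamma^{-J/J'+o(1)}=o(1/\gamma)$. By (7) the procedure is valid, and $\Delta(h,\varphi)=1/J'$. Let $J'$ and $J$ increase to $\overline W_{\mathcal K}$.

In Steps 3 and 4, shortening the window can only increase the ARL. Lemma 2(a) shows that a window of length $O(\log\gamma)$ preserves the delay constant. ∎

*Proof of Remark 3.* Write $L=\log\gamma$, $F=F_{h_\gamma}$ and $K=1\vee\sup|h_\gamma|$, and fix $x\in(0,1/2)$. Considering disjoint blocks shows that $\mathbb E_\infty T\ge\gamma$ forces $\mathbb P_\infty(BU_B\ge L)\le B/\gamma$ for every $B$.

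Suppose $F(r)\ge x$, and take $B=\lceil L/((1-x)F(r))\rceil$. Then $L/K\le B=O(L)$. By (8), the event $\{BU_B\ge L\}$ has probability at least $1-e^{-Lx^3/(6K^2)}$ under $r^{\otimes B}$. Data processing gives $B\,\mathrm{KL}(r)\ge(1-o(1))L$, uniformly in such $r$. Therefore, for large $\gamma$,
$$(1-2x)F(r)\le\mathrm{KL}(r)+x\quad\text{for all }r.$$

By (9), some $q\in\mathcal Q$ has $F(q)\le a:=(W_{\mathcal K}+x)/(1-2x)$. Take $\kappa=0$ and $n=\lfloor L/(a+x)\rfloor$. An alarm by time $n$ requires $B(U_B-F(q))\ge nx$ for some block with $B\le n$. By (8), this has probability at most $n^2e^{-nx^2/(6K^2)}\to0$. Letting $x\to0$ completes the proof. ∎

## D. Proof of Theorem 2

*Step 1: Lower bound on $W$.* Let $(\pi,\nu)$ satisfy (5), with $\int\mathrm{KL}\,d\nu<\infty$. The $\chi^2$ divergence on a finite partition has the form $F_h$ for a bounded kernel. Monotone convergence along generating partitions gives $\int\chi^2d\nu=\int\chi^2d\pi<\infty$.

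The quadratic forms $f\mapsto\int\langle u_r,f\rangle^2d\nu$ and $f\mapsto\int\langle u_q,f\rangle^2d\pi$ are thus bounded on $L^2(p)$. By (5) they agree for bounded $f$, and hence for all $f$. Summing over $f=e_j$ with weights $\mu_j$ gives $\int\mathcal E(u_r)d\nu=\int\mathcal E(u_q)d\pi$. Integrating (6) now yields $\int\mathrm{KL}\,d\nu\ge(a_0-a_1\lambda)\varepsilon^2$.

*Step 2: A dual description of $\rho$.* Let $g(z)$ be the infimum of $\sum_ic_i\mathrm{KL}(r_i)$ over finite families with $c_i\ge0$ and bounded $u_i=u_{r_i}$ such that
$$\sum_ic_i\|u_i\|^2=1,\qquad\sum_ic_i\mathcal E(u_i)\le z.$$
The function $g$ is nonnegative, convex and nonincreasing. It is finite for $z>\mu_1$: truncate, center and rescale $e_1$, using the fact that truncation does not increase a Dirichlet form.

Thus $g$ is continuous at $\lambda$ and has a subgradient $-a_1\le0$ there. For $r\ne p$ with bounded density and finite energy, the one-element family gives
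$$\frac{\mathrm{KL}(r)}{\chi^2(r)}\ge g(\lambda)-a_1\Big(\frac{\mathcal E(u_r)}{\chi^2(r)}-\lambda\Big).$$
This is (6) with $a_0=g(\lambda)+a_1\lambda$. It extends to unbounded densities by truncating and renormalizing. Hence $g(\lambda)\le\rho(\lambda)$.

*Step 3: Construction of $\nu$.* Fix $\eta>0$. Choose a family as in Step 2, for some $z<\lambda$, with $\sum_ic_i\mathrm{KL}(r_i)\le\rho(\lambda)+\eta$. Put $\bar u=\sum_ic_iu_i$ and $\bar c=\sum_ic_i$.

For small $t>0$, let $\nu$ give mass $tc_i$ to $r_i$. Give the remaining mass to the law with density $1-t\bar u/(1-t\bar c)$. Then $\int u_r\,d\nu=0$, and
$$\int\chi^2d\nu=t+O(t^2),\quad\int\mathcal E(u_r)d\nu\le zt+O(t^2),\quad\int\mathrm{KL}\,d\nu\le(\rho(\lambda)+\eta)t+O(t^2).$$
For small $\varepsilon$, choose $t\sim\varepsilon^2$ with $\int\chi^2d\nu=\varepsilon^2$. The quadratic form $A(u)=\mathcal E(u)-\lambda\|u\|^2$ then satisfies $\int A(u_r)d\nu\le0$.

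*Step 4: Construction of $\pi$.* We use a rank-one decomposition in the spirit of Sturm and Zhang (2003). Write $\int u_r\otimes u_r\,d\nu=\sum_jv_j\otimes v_j$, with finitely many $v_j$ in $V=\operatorname{span}\{u_i\}$. An orthogonal transformation of the list $(v_j)$ preserves this sum, so we may assume that the $v_j$ are orthogonal for $A$.

For independent uniform signs $\sigma_j$, put $v=\sum_j\sigma_jv_j$. Every sign pattern satisfies
$$A(v)=\sum_jA(v_j)=\int A(u_r)d\nu\le0,$$
and $\mathbb E\|v\|^2=\varepsilon^2$. Reweight the signs by $\|v\|^2/\varepsilon^2$, and let $\pi$ be the resulting law of $(1+\varepsilon v/\|v\|)p$.

Since $V$ is a fixed finite-dimensional space of bounded mean-zero functions, these are probability laws for small $\varepsilon$. They belong to $\mathcal Q(\lambda,\varepsilon)$. Under $\pi$, the function $u_q$ has mean zero and second moment $\sum_jv_j\otimes v_j$, so (5) holds. Thus $W\le(\rho(\lambda)+\eta+o(1))\varepsilon^2$.

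*Step 5: Logarithmic Sobolev inequality.* Let $u=u_r\ne0$. Jensen's inequality under the probability measure $u^2p/\|u\|^2$ gives the classical bound
$$\int u^2\log\frac{u^2}{\|u\|^2}\,dp\ge\|u\|^2\log\frac{\|u\|^2}{\|u\|_1^2}.$$
Combine this with Pinsker's inequality and the tangent line of $z\mapsto e^{-2cz}$ at $\lambda$:
$$\mathrm{KL}(r)\ge\tfrac12\|u\|^2e^{-2c\mathcal E(u)/\|u\|^2}\ge\tfrac12e^{-2c\lambda}\{(1+2c\lambda)\|u\|^2-2c\,\mathcal E(u)\}.$$
This is (6) with $a_0-a_1\lambda=\frac12e^{-2c\lambda}$. ∎

## E. Proof of Theorem 3

Constants $c,C$ depend only on $\lambda$. Let $\mathcal P_n$ be the set of polynomials of degree at most $n$ with unit norm. We use the following standard facts:

- $\mathcal E(u)=\sum_\alpha|\alpha|\langle u,H_\alpha\rangle^2$ and $|H_\alpha(0)|\le1$.
- $\|g\|_s\le(s-1)^{n/2}$ for $g\in\mathcal P_n$ and $s\ge2$ (hypercontractivity).
- The Wasserstein distance satisfies $\mathsf W_1(r,p)^2\le2\mathrm{KL}(r)$ (Talagrand, 1996).

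Note also that $\omega\le\sqrt e$.

*Step 1: Upper bounds in (i) and (ii).* Since $\lambda/\ell>1$, clipping and normalizing the identity on $\mathbb R$ gives a bounded odd function $\psi$ with unit Gaussian variance and energy at most $\lambda/\ell$. For each of the $m=\binom d\ell$ sets $S$ of $\ell$ coordinates, put
$$u_S(x)=\varepsilon\prod_{i\in S}\psi(x_i).$$
If $\varepsilon\le\varepsilon_0:=\|\psi\|_\infty^{-\ell}$, then $q_S=(1+u_S)p\in\mathcal Q$. Let $\pi$ be uniform on these laws.

Draw $s$ uniformly from $(0,1)$ and $Z\sim p$ independently, and let $r=\mathcal N(\sqrt sZ,(1-s)I_d)$. Then
$$2\mathrm{KL}(r)=s(|Z|^2-d)-d\log(1-s),$$
so $\mathbb E\,\mathrm{KL}(r)=d/2$ and $\mathbb E\,\mathrm{KL}(r)^2\le d^2$.

Mehler's formula gives $rH_\alpha=s^{|\alpha|/2}H_\alpha(Z)$. For any bounded positive semidefinite $k$, with integral operator $\mathsf K$, it follows that
$$\mathbb E F_{\bar k}(r)=\sum_{\alpha\ne0}\frac{\langle H_\alpha,\mathsf KH_\alpha\rangle}{1+|\alpha|}.$$
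This is the trace of the nonnegative form $\langle u,\mathsf Ku\rangle$ on mean-zero functions with squared norm $\|u\|^2+\mathcal E(u)$. The $u_S$ have disjoint Hermite expansions, so they are orthogonal in this space. Their squared norms are at most $(1+\lambda)\varepsilon^2$. Therefore
$$\int F_{\bar k}\,d\pi\le\theta\,\mathbb EF_{\bar k}(r),\qquad\theta=(1+\lambda)\varepsilon^2/m.\tag{11}$$

For large $d$ we have $\theta\le1/2$. The measure $\nu=\theta\,\mathrm{Law}(r)+(1-\theta)\delta_p$ covers $\pi$ for the MMD cone. Hence $W_{\rm MMD}\le\theta d/2\le C\varepsilon^2d^{1-\ell}$.

Next put $J=d\sqrt{2\theta}$, $R=1\vee(\mathrm{KL}(r)/J)$ and $r'=p+(r-p)/R$. Convexity gives $\mathrm{KL}(r')\le J$, while $F_{\bar k}(r')=F_{\bar k}(r)/R^2$. Weight the distribution of $r'$ by $\theta R^2$. The total mass is at most $\theta(1+d^2/J^2)\le1$; put the remainder at $p$. By (11) this measure covers $\pi$. Thus $\overline W_{\rm MMD}\le J\le C\varepsilon d^{1-\ell/2}$. We also have $\overline W_{\rm MMD}\le\inf_{\mathcal Q}\mathrm{KL}\le\varepsilon^2$.

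*Step 2: Test functions.* Let $\mathcal H$ be the reproducing kernel Hilbert space of $k(x,y)=e^{-|x-y|^2/(2d)}$. This kernel has features $e^{-|x|^2/(2d)}x^\alpha/\sqrt{d^{|\alpha|}\alpha!}$. So, for $g\in\mathcal P_n$,
$$\|g\omega\|_{\mathcal H}^2\le e\sum_{|\alpha|\le n}d^{|\alpha|}\frac{(\partial^\alpha g(0))^2}{\alpha!}.$$
There are at most $(2d)^j$ multi-indices of degree at most $j$. Cauchy–Schwarz in the Hermite basis gives $(\partial^\alpha g(0))^2\le(2d)^{n-|\alpha|}\|\partial^\alpha g\|^2$. Moreover,
$$\sum_\alpha\|\partial^\alpha g\|^2/\alpha!=\sum_\beta2^{|\beta|}\langle g,H_\beta\rangle^2\le2^n.$$
Since $k(x,x)=1$, we conclude that
$$\|g\omega\|_\infty^2\le\|g\omega\|_{\mathcal H}^2\le e(4d)^n.\tag{12}$$
In particular, $k_1$ and $k_2$ are bounded by $Cd^{2\ell}$. Their MMDs are
$$M_j(r)=\max_{g\in\mathcal P_{j\ell}}(r-p)(g\omega^j),\qquad j=1,2.$$

Let $q\in\mathcal Q$ and $c_0=\frac12\sqrt{1-\lambda/(\ell+1)}$. The part of $u_q$ above degree $\ell$ has squared norm at most $\lambda\varepsilon^2/(\ell+1)$. Some $g\in\mathcal P_\ell$ therefore has $\langle u_q,g\rangle\ge2c_0\varepsilon$.

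Also $\|u_q\|\le\sqrt\lambda\,\varepsilon$ and $\|g(\omega-1)\|\le3^{\ell/2}\|\omega-1\|_4$. The last norm tends to zero as $d\to\infty$, because $\omega$ is bounded and tends to $1$ in probability. For $d\ge d_0$ we obtain
$$M_1(q)\ge c_0\varepsilon,\qquad M_2(q)\le e\sqrt\lambda\,\varepsilon.\tag{13}$$

*Step 3: Lower bound in (i).* Since $2-2k(x,y)\le|x-y|^2/d$, unit vectors of $\mathcal H$ are $d^{-1/2}$-Lipschitz. Hence
$$\tfrac d2F_{\bar k}(r)\le\tfrac12\mathsf W_1(r,p)^2\le\mathrm{KL}(r).$$
By (12) and (13), $\frac d2F_{\bar k}\ge c\varepsilon^2d^{1-\ell}$ on $\mathcal Q$. Inequality (9) gives the lower bound on $W_{\rm MMD}$. Lemmas 1(a) and 2(a) show that this kernel attains the order, with $w=O(\log\gamma)$ and $b=(1+o(1))\log\gamma$.

*Step 4: Lower bound in (ii).* Let $f=g\omega$ with $g\in\mathcal P_\ell$, and put $D=d^{(\ell/2-1)^+}$. By (12) and hypercontractivity, for integers $n\ge2$,
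$$\|f-pf\|_n^n\le C^n(n\wedge d)^{n\ell/2}\le C^nn^{n+\ell}D^{n-2}\le(C')^nn!\,D^{n-2}.$$
Summing the exponential series gives $\log\int e^{t(f-pf)}dp\le Ct^2$ for $0<t\le c/D$. The Donsker–Varadhan inequality gives $(r-p)f\le\mathrm{KL}(r)/t+Ct$. Optimizing over $t$ yields
$$M_1(r)\le C\big(\sqrt{\mathrm{KL}(r)}+D\,\mathrm{KL}(r)\big).$$
If $\mathrm{KL}(r)\le c(\varepsilon^2\wedge\varepsilon/D)$ with $c$ small, then $M_1(r)\le c_0\varepsilon/2$. By (13), no measure supported on such laws covers a measure on $\mathcal Q$. Since $\varepsilon\le1$, this proves (ii).

*Step 5: Proof of (iii).* Put $\delta=c_0^2/(2e^2\lambda)$ and $F=M_1^2-\delta M_2^2$. By (13), $F\ge c_0^2\varepsilon^2/2$ on $\mathcal Q$. We claim that
$$F(r)\le C\,\mathrm{KL}(r)\quad\text{for every }r.\tag{14}$$

We may assume $F(r)>0$, so that $M_2(r)\le M_1(r)/\sqrt\delta$. Let $f=g\omega$ attain $M_1(r)$. The polynomial $g^2$ has degree at most $2\ell$ and norm at most $3^\ell$. Therefore
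$$r(f^2)\le p(f^2)+3^\ell M_2(r)\le e+CM_1(r).$$
On the other hand, $M_1(r)\le\sqrt{r(f^2)}+\sqrt e$. Together these inequalities bound $M_1(r)$ and $r(f^2)$ by constants independent of $d$. Cauchy–Schwarz now gives
$$M_1(r)^2\le2\{r(f^2)+p(f^2)\}\int(\sqrt{dr}-\sqrt{dp})^2\le C\,\mathrm{KL}(r),$$
which proves (14).

In (3), take $c_1$ to be the reciprocal of the constant in (14), and $\eta=c_1c_0^2\varepsilon^2/4$. Then $\Lambda(h)\le-\eta$ and $F_h\ge\eta$ on $\mathcal Q$. Hence $\eta\le W\le\varepsilon^2$.

We may take $K=Cd^{2\ell}\ge1$. Choose $b$ with equality in Lemma 1(b), and apply Lemma 2(a) with $x=\eta/2$ and $n=\lceil2b/\eta\rceil$. Since $nx^2/(6K^2)\ge K/3$, the EDD is at most $Cb/\eta$. This is the stated bound. ∎

## F. Proof of Proposition 1

Let $z(r)$ be the $\chi^2$ divergence between the cell probabilities of $r$ and $p$. Then $z=F_{\bar k}$, where $k$ is $m$ times the indicator of a shared cell. A *spike* gives probability $a\ge1/m$ to one cell and equal probabilities to the others, with constant density on each cell. It has $z=(ma-1)^2/(m-1)$.

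Among distributions on $m$ points with a given sum of squared probabilities, a spike maximizes entropy (Harremoës and Topsøe, 2001). By data processing,
$$\mathrm{KL}(r)\ge\Psi(z(r)),\qquad\Psi(z)=\mathrm{kl}\Big(\frac{1+\sqrt{(m-1)z}}m\,\Big\|\,\frac1m\Big).$$
Hoeffding (1963, Theorem 1) shows that, for $\mu<1/2$ and $a\ge\mu$,
$$\mathrm{kl}(a\|\mu)\ge\frac{(a-\mu)^2}{1-2\mu}\log\frac{1-\mu}\mu,$$
with equality at $a=1-\mu$. Hence
$$\Psi(z)\ge c_mz,\qquad c_m=\frac{(m-1)\log(m-1)}{m(m-2)},$$
with equality at $z_*=(m-2)^2/(m-1)>1$. The same constant determines the critical temperature of the mean-field Potts model (Ellis and Wang, 1990).

Any covering measure has $\int z\,d\nu=\varepsilon^2$. Since $\Psi$ is increasing, $W\ge c_m\varepsilon^2$ and $\overline W\ge\Psi(\varepsilon^2)$. These bounds use only the kernel $\bar k$. Theorem 1, applied to the cell labels and the cone generated by $\bar k$ and the constants, shows that this kernel approaches them.

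For the reverse inequalities, let $\pi$ be uniform on $\mathcal Q$. The pair law of a permutation-invariant mixture of cellwise constant densities is determined by the mean of $z$. So a spike with $z=\varepsilon^2$ in a uniformly chosen cell covers $\pi$, giving $\overline W\le\Psi(\varepsilon^2)$.

Similarly, take a uniformly located spike with $z=z_*$ with probability $\varepsilon^2/z_*$, and take $p$ otherwise. This also covers $\pi$, and gives $W\le c_m\varepsilon^2$. ∎
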